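# What does max aggregation gain over sum? Inverse Ackermann factors in the linear regions of ReLU MPNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Viewed in isolation, coordinate-wise max aggregation has exponentially many linear regions, while sum aggregation has one. We determine, up to constant factors and in two settings, how much of this difference survives inside a ReLU message passing neural network (MPNN). Both answers involve the inverse Ackermann function $\alpha$.

First, fix a network with $T$ layers, $t_0$ of which use max. On graphs of maximum degree $S$, each node embedding has $O(S^T\alpha(S)^{t_0})$ linear pieces along any line in input space. One explicit five-dimensional layer with integer weights, iterated on trees, attains this bound. On cliques with loops, when messages depend only on the sender, only one factor $\alpha(S)$ survives.

Second, we count regions over the whole input space of the complete bipartite graph $K_{S,n}$ with scalar features, as $n\to\infty$. For $S\ge5$, hidden width $w\ge12$, $c\ge2$ message channels and linear updates, replacing one sum by a max multiplies the optimal growth rate per node by $\Theta(c\,\alpha(\min\{S,w\}))$.

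For higher-dimensional slices and features we prove lower bounds on the gain, without matching upper bounds.

## 1 Introduction

The aggregation operator is one of the basic design choices in an MPNN. For distinguishing graphs with discrete features, sum is stronger than max [2]. Pham and Garg [1] reach the opposite ordering for *geometric complexity*, the number of linear regions.

Their Proposition 5 assigns one region to sum and up to $S^{|V|c}$ regions to max, where $c$ is the number of message channels. That count lets all messages vary independently. Inside a network, the messages are functions of a common input. For networks, the lower bound of [1, Theorem 3] credits each max layer with a factor $S$, and gives sum layers no factor that depends on the graph. The upper bound of [1, Theorem 4] charges each max layer a factor $\frac12(8S)^{Dc}$, where $D$ is the total degree. These bounds do not decide whether the best max network has more regions than the best sum network.

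Along lines, sum also earns a factor $S$ per layer, because messages from different neighbors bend at different places. Max can earn more only where messages cross. Counting these crossings is the problem of bounding an upper envelope of line segments, and $k$ segments can have an envelope of size $\Theta(k\alpha(k))$ [11, 12].

Our main contribution is a pair of constructions that realize the factor $\alpha$ again in every max layer, despite weight sharing. The obstacle is that an envelope of $k$ segments crosses a fixed level only $O(k)$ times, so it does not fold its input often enough. We color the segments and subtract the envelope of one color from that of the other. This turns a constant fraction of the envelope's pieces into full oscillations, which multiply under composition.

| Setting | Worst-case count | Result |
|---|---|---|
| One node, along a line, degree at most $S$, fixed network | $\Theta(S^T\alpha(S)^{t_0})$ | Theorems 1, 2 |
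| Label changes in the same setting | $\Theta(S^T\alpha(S)^{t_0})$ | Corollary 1 |
| As in the first row, on cliques with loops, with sender-only max layers | $\Theta(S^T\alpha(S))$ | Proposition 3 |
| Whole input space of $K_{S,n}$, scalar features, $L$ hidden layers per round, rate per node | $\Theta\big((Sw^L)^T(c\,\alpha(\min\{S,w\}))^{t_0}\big)$ | Theorem 4 |

Figure 1: **Overview of the results.** Complete proofs are in the Technical Appendix.

### 1.1 Related work

**Linear regions of feedforward networks.** We use the folding method of [3] and the sawtooth functions of [4]. The tropical approach to region counting appears in [5], and counts along one-dimensional paths are studied in [6]. Sharp bounds for fully connected maxout networks are given in [7]. They contain no factor $\alpha$, because all arguments of a maxout unit are affine on the regions of the preceding layer. In an MPNN, each argument has its own breakpoints.

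**Graph neural networks.** Region counts for linear aggregation appear in [8, 9], and general bounds that include max appear in [1]. Aggregators have also been compared by the functions they can approximate uniformly over graph sizes [10]. To our knowledge, no earlier work determines the ratio between the optimal region counts for max and sum.

**Envelopes.** We use the upper bound of Hart and Sharir [11] and the construction of Wiernik and Sharir [12] as black boxes; see [13] for background. Our one-layer bound along lines is essentially their result. Eppstein [14] transferred this construction to parametric optimization, and we borrow the device of simulating a segment by three lines. A factor $\alpha^2$ is known to arise from two copies of the construction in independent directions [15]. Our powers of $\alpha$ arise along a single line, through composition.

## 2 Preliminaries

### 2.1 Message Passing Neural Networks

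Graphs are finite and undirected, may have loops, and carry node features only. Following [1], layer $t$ computes

$$m_v^{(t)}=\phi_1^{(t)}\Big(\square^{(t)}_{u\in \mathrm{Ne}(v)}\,\phi_2^{(t)}(h_v^{(t-1)},h_u^{(t-1)})\Big),\qquad h_v^{(t)}=\sigma^{(t)}\big(W^{(t)}_{\rm self}h_v^{(t-1)}+W^{(t)}_{\rm neigh}m_v^{(t)}\big).$$

Here $\phi_1^{(t)}$ and $\phi_2^{(t)}$ are ReLU feedforward networks with affine output layers, and $\sigma^{(t)}$ is ReLU or the identity. The operator $\square^{(t)}$ is sum or coordinate-wise max, and an empty aggregate is $0$.

The *schedule* is the sequence $\square^{(1)},\dots,\square^{(T)}$, and $t_0$ is the number of its max entries. Messages are *sender-only* if $\phi_2^{(t)}$ ignores $h_v^{(t-1)}$. We write $\chi$ for the map from all input features to all final embeddings, and $\chi_v$ for its component $h_v^{(T)}$.

As in [1], $\mathcal N(f)$ is the least size of a partition of the domain of $f$ into connected sets on which $f$ is affine. We write $\mathcal N(f|m)$ for the maximum of $\mathcal N(f\circ\iota)$ over affine maps $\iota$ from $\mathbb R^m$ into that domain.

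A continuous piecewise linear function $F:\mathbb R\to\mathbb R$ is a **$Q$-fold** if $[0,1]$ contains at least $Q$ closed intervals $I$, with disjoint interiors, such that $F(I)\supseteq[0,1]$.

### 2.2 Envelopes of segments

Let $A_1(n)=2n$, and let $A_{k+1}(n)$ be the result of applying $A_k$ to $1$ a total of $n$ times. Set $\alpha(n)=\min\{k\ge1:A_k(k)\ge n\}$. This function is nondecreasing and unbounded, and it satisfies

$$\alpha(2n)\le\alpha(2^n)\le\alpha(n)+1.\tag{1}$$

A *segment* is an affine function restricted to an interval. Given a list of segments, the *winner* at a point is the highest segment defined there, with ties broken by position in the list. A *run* is a maximal interval with a constant winner. We use two published results.

**Fact A (Hart and Sharir [11]).** A sequence on $k$ symbols with no two equal adjacent terms and no subsequence $a,b,a,b,a$ with $a\ne b$ has length $O(k\alpha(k))$.

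**Fact B (Wiernik and Sharir [12]).** There is $\kappa_0>0$ such that, for every $k$, some list of $k$ segments with compact domains has at least $\kappa_0k\alpha(k)$ runs.

## 3 Geometric complexity along lines

### 3.1 Lower bound

Let
$$\psi(y;p,q,r)=\max\{0,\min\{2y+p,\;y+q,\;r\}\}.$$
Consider the layer on embeddings $(y,p,q,r,r')\in\mathbb R^5$ that keeps the last four coordinates and sets

$$y_v\;\leftarrow\;\square_{u\in\mathrm{Ne}(v)}\,\psi(y_u;p_u,q_u,r_u)\;-\;\square_{u\in\mathrm{Ne}(v)}\,\psi(y_u;p_u,q_u,r'_u).\tag{2}$$

This is a ReLU MPNN layer with integer weights, no biases and two sender-only message channels.

**Theorem 1 (Lower bound).** *There is an absolute constant $\kappa>0$ with the following property. Let $\chi$ consist of $T$ copies of layer (2), under any schedule. For every $S\ge4$ there is a tree of maximum degree at most $S$ whose root $v$ satisfies*
$$\mathcal N(\chi_v|1)\ \ge\ Q:=(\kappa S)^T\alpha(S)^{t_0}.$$
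*More precisely, the first coordinate of $\chi_v$ is a $Q$-fold along some line. The network consisting of $m$ parallel copies of $\chi$ has at least $Q^m$ regions at $v$ on some $m$-dimensional slice.*

The weights do not depend on $S$ or $T$, so the many slopes required by Fact B must come from the input. We use positive homogeneity. All subtrees below a node compute the same function, each at its own scale, and these scales become the slopes of the segments.

### 3.2 Upper bound

**Theorem 2 (Upper bound).** *Let $\chi$ be a ReLU MPNN with $T$ layers, $t_0$ of them max layers, and arbitrary real weights. For every graph of maximum degree at most $S$, where $S\ge1$, and every node $v$,*
$$\mathcal N(\chi_v|1)\le C\,S^T\alpha(S)^{t_0}.$$
*If $t_0=0$, then $\mathcal N(\chi_v|m)\le C_mS^{mT}$ for every $m$. The constants depend only on the architecture and on $m$.*

**Remark 1.** Take layer (2) with max in all $T$ rounds. As $S\to\infty$, its worst-case count along lines exceeds that of every fixed $T$-layer sum network by a factor $\Omega(\alpha(S)^T)$. This holds however wide or deep the feedforward parts of the sum network are. With $m$ parallel copies, the factor on $m$-dimensional slices is $\Omega(\alpha(S)^{mT})$.

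### 3.3 Decision boundary

**Corollary 1.** *Fix a ReLU MPNN, and classify a node by thresholding a fixed ReLU network applied to its embedding. On graphs of maximum degree at most $S$, the label of the node changes $O(S^T\alpha(S)^{t_0})$ times along any line. For every schedule, layer (2) with the rule $y_v>1/2$ attains this order.*

### 3.4 Trees vs. cliques

The architectures in [1, Section 5] pass messages on cliques with loops, mostly in sender-only form. Their Hybrid architecture feeds the clique through an affine map, so with a scalar input it is a restriction to a line. In this setting the factors $\alpha(S)$ do not accumulate.

**Proposition 3.** *Fix a ReLU MPNN with $T$ sender-only max layers. On the clique with $S\ge3$ nodes and all loops, every node satisfies $\mathcal N(\chi_v|1)=O(S^T\alpha(S))$. For every $T$, some fixed network of this kind attains this order.*

## 4 Geometric complexity on the whole input space

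We now turn to $\mathcal N(\chi)$ itself and track its dependence on the width. In $K_{S,n}$, call the $S$ nodes on one side *hubs* and the $n$ nodes on the other side *probes*. In this section, $S$ is thus the degree of a probe.

Fix a schedule of length $T$. Let $\mathcal M$ be the class of MPNNs with this schedule, $d$ input features per node, and the following form in every layer:

- $\phi_2^{(t)}$ has $L_2\ge1$ hidden layers of width $w$, and $c$ outputs;
- $\phi_1^{(t)}$ has $L_1\ge0$ hidden layers of width $w$;
- $\sigma^{(t)}$ is the identity.

All remaining dimensions are arbitrary. Put $L=L_1+L_2$, and define the optimal growth rate per node by
$$\mathcal G=\sup_{\chi\in\mathcal M}\ \limsup_{n\to\infty}\ \mathcal N(\chi\text{ on }K_{S,n})^{1/n}.$$

**Theorem 4 (Growth rate).** *Let $S\ge5$, $w\ge12d$ and $c\ge2d$, and put*
$$B=(Sw^L)^T\,\big(c\,\alpha(\min\{S,w\})\big)^{t_0}.$$
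*Then $\mathcal G=\Omega(B^d)$. If $d=1$ or $t_0=0$, then $\mathcal G=\Theta(B^d)$. The implied constants depend only on $T$, $L$ and $d$.*

Here the construction stores the slopes in the weights. One message function contains all the segments side by side, and each hub translates this function by a different integer. The max then assembles the full envelope in each of $\Omega(S)$ unit intervals. Conversely, on each piece of a probe's embedding, the incoming messages have at most $2^{wL_2}$ slopes. This is why $w$ enters the argument of $\alpha$.

**Remark 2.** A max is itself a nonlinear operation, so it is natural to grant sum an extra hidden layer. Take $d=1$ and $S=w=c$. By Theorem 4, max networks with $L$ hidden layers per round still exceed sum networks with $L+1$ by a factor $\Theta(\alpha(S)^T)$ per node. Once $S$ is large enough, the ratio of their region counts is therefore exponential in $n$.

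## Conclusion and Limitations

Along lines, each max layer gains a worst-case factor $\Theta(\alpha(S))$ over a sum layer. On $K_{S,n}$ with scalar features, the gain per node over the whole input space is $\Theta(c\,\alpha(\min\{S,w\}))$ for the architectures of Section 4. Thus the ordering proposed in [1] holds for complete networks in both settings, with a far smaller margin than the count for the isolated operator suggests.

The factors $\alpha$ are asymptotic and would not be visible at practical sizes. Our constructions also place no bound on the magnitude or precision of the features (Theorem 1) or the weights (Theorem 4). For networks with max layers, we have not proved matching upper bounds when $m\ge2$ or $d\ge2$. Nor do we determine $\mathcal N(\chi)$ on general graphs.

# Technical Appendix

## A. Folds, envelopes and partitions

The first lemma collects standard facts about folding [3, 4].

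**Lemma 1.**

1. *The composition of a $Q$-fold and a $Q'$-fold is a $QQ'$-fold.*
2. *One hidden layer of $k$ ReLUs can compute a $k$-fold.*
3. *Let $\iota$ be an affine map on $\mathbb R^m$. If $m$ coordinates of $f\circ\iota$ are $F(s_1),\dots,F(s_m)$ for a $Q$-fold $F$, then $\mathcal N(f)$ and $\mathcal N(f\circ\iota)$ are both at least $Q^m$.*

*Proof.* (1) Let $I$ be one of the intervals of the inner fold $F$. For each interval $I'$ of the outer fold, choose a minimal closed subinterval of $I$ whose image contains $I'$. Its interior maps into the interior of $I'$. Hence the chosen subintervals have disjoint interiors.

(2) The function $\mathrm{ReLU}(kz)+2\sum_{i=1}^{k-1}(-1)^i\,\mathrm{ReLU}(kz-i)$ alternates between $0$ and $1$ at the points $i/k$.

(3) Choose a level in $(0,1)$ that $F$ does not take at any breakpoint, on any constant piece, or at any end of its $Q$ intervals. Then $F$ takes this level at $Q$ or more points, each interior to a nonconstant piece. A nonconstant affine function takes each value once, so these pieces are distinct affine functions.

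It follows that $f\circ\iota$ agrees with at least $Q^m$ distinct affine maps on open boxes. Finitely many proper affine subspaces cannot cover a box. So in any finite partition on whose parts $f$, or $f\circ\iota$, is affine, each of these maps is induced by the affine map of some part. ∎

**Lemma 2 (Two-colored envelopes).** *There is $\kappa_1>0$ such that for every $k\ge3$ there exist:*

- *segments $e_1,\dots,e_k$, each colored red or blue, with compact domains in $(0,1)$ and values at least $1$;*
- *$J\ge\kappa_1k\alpha(k)$ closed intervals with disjoint interiors, all contained in the domain of $e_k$.*

*At one end of each interval the unique highest segment is red, and at the other end it is blue.*

We call these ends the red and blue *test points*.

*Proof.* Take $k-1$ segments with $R\ge\max\{k-1,\ \kappa_0(k-1)\alpha(k-1)\}$ runs, using either Fact B or disjoint segments. Choose one point in each run. Lowering the $i$th segment by $i\varepsilon$, for small $\varepsilon>0$, makes the winner at each chosen point uniquely highest.

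Rescale and translate so that all domains lie in $(0,1)$ and all values exceed $1$. Let $e_k$ be the constant $1$ on a compact subinterval of $(0,1)$ that contains the other domains.

Consecutive chosen points have different winners. Under a uniformly random coloring, these winners have different colors with probability $1/2$. Some coloring therefore gives $J\ge(R-1)/2\ge R/4$ intervals. By (1), this is $\Omega(k\alpha(k))$. ∎

The next lemma follows from Fact A by a standard windowing argument; compare [13].

**Lemma 3.** *A list of $N$ segments has $O(N\alpha(k))$ runs if either*

1. *it splits into $k$ families, each with pairwise disjoint domains; or*
2. *its segments have at most $k$ distinct slopes.*

*Proof.* The sequence of winners has no subsequence $a,b,a,b,a$. Otherwise both segments would be defined at the middle three points, where $b$ beats $a$, then loses, then beats it again. This is impossible for two affine functions with a fixed tie rule. By Fact A, any $j$ segments therefore have $O(j\alpha(j))$ runs.

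(1) We may assume $k\le N$. Sort the finite left endpoints with multiplicity, and cut the line at every $k$th one. This gives at most $N/k$ cut points and at most $N/k+1$ open windows. Fewer than $k$ segments start inside a window, and at most one segment per family enters it from the left. Each window thus has $O(k\alpha(2k))$ runs. Summing and applying (1) gives the claim.

(2) Among $N_i$ segments of one slope, the outcome of a comparison does not depend on the position. Their endpoints divide the line into at most $4N_i+1$ points and open intervals, on each of which the winner within this slope class is constant. Replace the class by the restrictions of these winners, keeping their priorities. We obtain at most $5N$ segments in at most $k$ families with disjoint domains, and the overall winner is unchanged. Now apply part 1. ∎

The last lemma uses the lexicographic argument from the proof of the fractional Helly theorem [16, Section 8.1].

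**Lemma 4.** *Consider $k$ finite partitions of a convex subset of $\mathbb R^m$ into convex sets. If the common refinement of any $m$ or fewer of them has at most $R$ parts, then the common refinement of all of them has at most $k^mR$ parts.*

*Proof.* Assume $k>m$. Choose one witness point in each part of the full refinement. Replace every set in each of the $k$ partitions by the convex hull of the witnesses it contains.

A part of the full refinement now gives $k$ compact convex sets with nonempty intersection. Let $x$ be the lexicographic minimum of this intersection. Apply Helly's theorem to these sets together with the convex set $\{y:y<_{\rm lex}x\}$. It shows that $x$ is already the lexicographic minimum of the intersection of some $m$ of the sets.

The corresponding $m$ partitions, and one part of their refinement, therefore determine $x$. The point $x$ in turn determines the part of the full refinement, since it lies in that part. There are at most $\binom kmR$ possibilities. ∎

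An *activation pattern* records whether each ReLU has positive input and, for each max, the first argument attaining it. By induction along the computation, the inputs with a given pattern form a convex set on which all computed values are affine.

## B. Bounds along lines

**Lemma 5 (One round).** *Let $k\ge3$, and let $\square$ be sum or max. There are $\lambda_i>0$ and $\theta_i=(p_i,q_i,r_i,r_i')$ with $p_i\le0$, for $i=1,\dots,k$, such that*
$$F(z)=\square_i\,\psi(\lambda_iz;p_i,q_i,r_i)-\square_i\,\psi(\lambda_iz;p_i,q_i,r'_i)$$
*is a $k$-fold for sum and a $\kappa_1k\alpha(k)$-fold for max.*

*Proof.* **Sum.** Take $\lambda_i=k$, $p_i=-2(i-1)$ and $q_i=-(i-1)$. For $r\ge0$, the value $\psi(kz;p_i,q_i,r)$ is $kz-i+1$ clipped to $[0,r]$. Let $(r_i,r_i')$ be $(1,0)$ for odd $i$ and $(0,1)$ for even $i$. Then $F(j/k)$ alternates between $0$ and $1$ for $j=0,\dots,k$.

**Max.** Write the segments of Lemma 2 as $e_i(z)=a_iz+b_i$ on $[l_i,l_i']$. For a large number $\Lambda$, put
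$$\lambda_i=\Lambda+a_i,\qquad p_i=b_i-\lambda_il_i,\qquad q_i=b_i,\qquad \bar r_i=b_i+\lambda_il'_i.$$
Let $(r_i,r'_i)$ be $(\bar r_i,0)$ if $e_i$ is red and $(0,\bar r_i)$ if it is blue. A zero last parameter makes $\psi$ vanish, so each segment contributes only to the channel of its color. Since $l_i>0$, a large $\Lambda$ gives $\lambda_i>0$ and $p_i\le0$. Direct substitution gives

$$\min\{2\lambda_iz+p_i,\ \lambda_iz+q_i,\ \bar r_i\}=\Lambda z+a_iz+b_i-\lambda_i\operatorname{dist}(z,[l_i,l_i']).\tag{3}$$

Let $z$ be a test point. If $z\in[l_i,l_i']$, then (3) equals $\Lambda z+e_i(z)>\Lambda z>0$. Otherwise (3) is less than $\Lambda z$ once $\Lambda$ is large. There are finitely many test points, so one $\Lambda$ works for all of them. Thus $F$ is positive at red test points and negative at blue ones.

Finally, $\psi$ is positively homogeneous in its four arguments jointly. Multiplying all $\lambda_i$ and $\theta_i$ by a large constant makes $F\ge1$ at red test points. Then $F$ is a $J$-fold. ∎

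**Proof of Theorem 1.** Take the complete $k$-ary tree of height $T$, with $k=S-1$ and leaves at height $0$. Let $\lambda_i^{(t)}$, $\theta_i^{(t)}$ and $F_t$ be given by Lemma 5 for $\square^{(t)}$.

Assign to each node $v$ a scale $\omega_v>0$ and constant features $\theta_v=(p_v,q_v,r_v,r_v')$, working from the root down. The root has scale $1$ and constant features $0$. If $v$ has height $t\ge1$ and $u$ is its $i$th child, set
$$\omega_u=\omega_v\lambda_i^{(t)},\qquad \theta_u=\omega_v\theta_i^{(t)}.$$
Define a line with parameter $s$ by setting $y_u=\omega_us$ at the leaves and $y_u=0$ elsewhere. Put $z_0(s)=s$ and $z_t=F_t\circ z_{t-1}$.

We claim that after round $t$, every node $v$ of height $t$ has $y_v=\omega_vz_t(s)$, and every higher node has $y_v=0$. This holds for $t=0$.

For the inductive step, a node with $y=0$ sends the zero message, because its feature $p$ is nonpositive. All messages are nonnegative, so a zero message affects neither sum nor max. In round $t$, nodes above height $t$ receive only zero messages. A node $v$ of height $t$ receives zero from its parent. By homogeneity, its $i$th child sends $\omega_v$ times the $i$th pair of terms in Lemma 5, evaluated at $z_{t-1}(s)$. Hence $y_v=\omega_vF_t(z_{t-1}(s))$, which proves the claim.

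The root therefore outputs $z_T$. By Lemma 1, this is a $k^T(\kappa_1\alpha(k))^{t_0}$-fold. Since $k\ge S/2$ and $\alpha(k)\ge\alpha(S)/2$, we can take $\kappa=\min\{1,\kappa_1\}/4$. For $m$ parallel copies, give each copy its own parameter $s_j$. Lemma 1(3) gives both region counts. ∎

**Proof of Theorem 2.** Let $K=2^U$, where $U$ is the total number of ReLU units in the architecture, counting each shared unit once. A single evaluation of a message network, or of $\phi_1^{(t)}$ followed by the update, has at most $K$ patterns.

**Lines.** Fix a line. Let $P_t$ be the largest number of intervals needed to make one embedding $h_v^{(t)}$ affine on each. Then $P_0=1$.

A message in round $t$ has at most $2KP_{t-1}$ pieces. The messages arriving at one node have at most $2KSP_{t-1}$ pieces in total, and this also bounds the number of pieces of their sum. For max, the pieces in each channel form at most $S$ families with disjoint domains. By Lemma 3(1), the max in that channel has $O(KSP_{t-1}\alpha(S))$ pieces.

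Combining the channels, and applying $\phi_1^{(t)}$ and the update, costs a factor depending only on the architecture. Thus $P_t=O(SP_{t-1})$ for sum and $P_t=O(S\alpha(S)P_{t-1})$ for max. Multiplying over $t$ gives the first bound.

**Slices, with $t_0=0$.** Fix an $m$-dimensional slice. For each embedding or message, partition $\mathbb R^m$ by the pattern of all ReLUs used to compute it. Let $R_t$ be the largest size of the common refinement for at most $m$ embeddings at time $t$. Then $R_0=1$.

Consider at most $m$ objects, each a message of round $t$ or an embedding at time $t-1$. They involve at most $2m$ embeddings at time $t-1$. By Lemma 4, their common refinement has at most $K^m(2m)^mR_{t-1}$ parts.

Any $m$ embeddings at time $t$ are computed from at most $m(S+1)$ such objects. Apply Lemma 4 again. Summation adds no parts, and the $m$ final updates cost a factor of at most $K^m$. Hence
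$$R_t\le K^{2m}\big(2m^2(S+1)\big)^mR_{t-1},$$
which gives $R_T=O(S^{mT})$. ∎

**Proof of Corollary 1.** The classifier multiplies the number of pieces by at most a constant. The label changes at most once within each piece and at most once between consecutive pieces. Conversely, for a $Q$-fold $F$, the label given by $F>1/2$ changes within each of its $Q$ intervals. Now apply Theorems 1 and 2. ∎

**Proof of Proposition 3.** **Upper bound.** Let $x_u(s)$ be the input of node $u$ along the line. All nodes receive the same aggregate $\mu_t(s)$ in round $t$. Let $P_t$ be the number of pieces of $(\mu_1,\dots,\mu_t)$. Lemma 3 gives $P_1=O(S\alpha(S))$.

Fix $t\ge2$ and one channel. The message of $u$ is $\Psi(x_u,\mu_1,\dots,\mu_{t-1})$, where the piecewise linear map $\Psi$ depends on neither $u$ nor $S$. Partition its domain into $K=O(1)$ convex sets, on the $i$th of which it equals $A_ix+B_i\mu+c_i$.

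Cut the line at the breakpoints of $(\mu_1,\dots,\mu_{t-1})$ and wherever some node moves between these convex sets. This makes $O(SP_{t-1})$ cuts. Also cut wherever two nonidentical affine functions $A_ix_u(s)$ and $A_ix_{u'}(s)$ agree. This makes $O(S^2)$ further cuts over the entire line.

Between consecutive cuts, the messages that use the $i$th formula have a fixed order. The aggregate is therefore a max of at most $K$ affine functions. Hence $P_t=O(SP_{t-1}+S^2)$, and so $P_T=O(S^T\alpha(S))$. The output $\chi_v$ is a fixed piecewise linear function of $(x_v,\mu_1,\dots,\mu_T)$, so it obeys the same bound.

**Lower bound.** In the first round, use layer (2) with the data of Lemma 5 for $k=S$, giving node $i$ the inputs $\lambda_is$ and $\theta_i$. Every node obtains the same $\kappa_1S\alpha(S)$-fold.

Suppose that before a later round all nodes hold $y=\omega z$, with $\omega>0$. Let node $u\in\{1,\dots,S\}$ send
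$$\max\{0,\min\{y-\omega(u-1)/S,\ \omega u/S-y\}\}.$$
The two constants are stored as additional input features, so the weights do not depend on $S$. The max of these tents is $\frac{\omega}{2S}F(z)$ for a $2S$-fold $F$. After $T$ rounds, the output is a positive multiple of a $\kappa_1S\alpha(S)(2S)^{T-1}$-fold. Lemma 1 completes the proof. ∎

## C. Bounds on the whole input space

### C.1 Proof of the lower bound in Theorem 4

First let $d=1$. Use embeddings $(z,b)$, with the first layer reading both coordinates from the scalar input. Every update keeps $b$ and replaces $z$ by the output of $\phi_1^{(t)}$. Fix the hub inputs at $0,1,\dots,S-1$, and identify each hub with its input.

The message from hub $u$ to probe $v$ will depend only on $z_v$ and $b_u=u$. Each of the first $L_2-1$ hidden layers of $\phi_2^{(t)}$ uses one unit to carry $u\ge0$. Its other units apply a $(w-1)$-fold to the probe's value. Call the result $z$.

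The last hidden layer and the affine output can compute any $c$ compactly supported continuous piecewise linear functions of $\xi-u$, where $\xi$ is affine in $z$, provided that these functions have at most $w$ breakpoints altogether. We use this freedom as follows.

**A sum round.** Let $k=\lfloor(w-1)/2\rfloor$. Let $\Phi$ vanish outside $[0,1]$ and interpolate the values $0,1,0,\dots,1,0$ at the $2k+1$ points $i/(2k)$. Then $\sum_{u=0}^{S-1}\Phi(Sz-u)$ is a $2kS$-fold, and $2kS=\Omega(Sw)$.

**A max round.** Put
$$k=\min\{\lfloor w/4\rfloor,\lceil S/2\rceil\}\ge3,\qquad \rho=\lfloor w/(4k)\rfloor\ge1.$$
Take the segments of Lemma 2. Extend each $e_i$ to a continuous function $\hat e_i\ge0$ with four breakpoints, by dropping linearly to zero on both sides. Make the drops short enough that the support lies in $(0,1)$ and $\hat e_i$ vanishes at all test points outside the domain of $e_i$. Let
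$$f=\max_{i\text{ red}}\hat e_i,\qquad g=\max_{i\text{ blue}}\hat e_i.$$

For $\tau\ge0$, let $\gamma_i(\tau)$ be $1$ if $e_i$ is red and $\tau$ if it is blue. Define
$$\Phi_\tau(\xi)=\sum_{i=1}^k\gamma_i(\tau)\sum_{a=0}^{\rho-1}\hat e_i\big(\rho(\xi-i+1)-a\big).$$
The summands have disjoint supports. All the functions $\Phi_\tau$ have their breakpoints in one set of size $4k\rho\le w$.

Set $\xi=k-1+(S-k+1)z$. As $z$ traverses $[0,1]$, the variable $\xi$ traverses $(S-k+1)\rho$ periods of the form
$$\xi=j+(a+s)/\rho,\qquad s\in[0,1],$$
indexed by integers $k-1\le j\le S-1$ and $0\le a<\rho$. In such a period, hub $u=j-i+1$ gives $\Phi_\tau(\xi-u)=\gamma_i(\tau)\hat e_i(s)$ for each $i=1,\dots,k$. All other hubs give zero. Therefore

$$M_\tau:=\max_u\Phi_\tau(\xi-u)=\max\{f(s),\tau g(s)\}.\tag{4}$$

We have $f>g$ at red test points and $f<g$ at blue ones. Choose $2\ge\tau_1>\dots>\tau_c\ge1$ so close to $1$ that $f>\tau_1g$ at every red test point. Use the $c$ channels $\tau=0,\tau_1,\dots,\tau_{c-1}$. By (4), their linear combinations include
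$$H=\sum_{j=1}^{c-1}\beta_j(M_{\tau_j}-M_0)=\sum_{j=1}^{c-1}\beta_j\,\mathrm{ReLU}(\tau_jg-f).$$
Choose $\beta_1,\dots,\beta_{c-1}$ successively so that, for $i=1,\dots,c$, the sum $\sum_{j<i}\beta_j(\tau_j-\tau_i)$ is $0$ for odd $i$ and $2$ for even $i$.

Traverse one of the $J$ intervals of Lemma 2 from its red end. Let $s_i$ be the first point where $f\le\tau_ig$. This point exists, and $f(s_i)=\tau_ig(s_i)$ by continuity. Since $\max\{f,g\}\ge1$ on the interval, we have $g(s_i)\ge1/2$. The points $s_1,\dots,s_c$ are therefore distinct and occur in this order. Moreover,
$$H(s_i)=g(s_i)\sum_{j<i}\beta_j(\tau_j-\tau_i),$$
which is $0$ for odd $i$ and at least $1$ for even $i$.

As a function of $z$, $H$ is thus an $(S-k+1)\rho J(c-1)$-fold. We have $S-k+1\ge S/2$, $k\rho\ge w/8$ and $8k\ge\min\{S,w\}$. By Lemma 2 and (1), the number of folds is $\Omega(Swc\,\alpha(\min\{S,w\}))$.

**Combining the rounds.** In either kind of round, each of the $L_1$ hidden layers of $\phi_1^{(t)}$ applies a further $w$-fold. By Lemma 1(1), after $T$ rounds each probe outputs $F(x_v)$ for the same $Q$-fold $F$, where $Q=\Omega(B)$. The network does not depend on $n$, and the $n$ probe inputs vary independently. Lemma 1(3) gives $\mathcal N(\chi)\ge Q^n$ for every $n$.

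For general $d$, run one copy of the construction on each input coordinate, with width $\lfloor w/d\rfloor\ge12$ and $\lfloor c/d\rfloor\ge2$ channels. By (1), this changes $Q$ only by a factor depending on $T$, $L$ and $d$. Lemma 1(3) now gives $\mathcal N(\chi)\ge Q^{dn}$. ∎

### C.2 Proof of the upper bound in Theorem 4

**Reduction to one probe.** Fix $\chi\in\mathcal M$. Let $\theta$ list the embeddings of all hubs at times $0,\dots,T-1$, and regard it as a free parameter.

Together, $\theta$ and the input $x\in\mathbb R^d$ of a probe determine all embeddings of that probe and all messages it sends or receives. Let $\pi(\theta,x)$ be the activation pattern of these computations. The map $\pi$ is the same for all probes, does not depend on $n$, and has a finite range. Put
$$\Pi(\theta)=\{\pi(\theta,x):x\in\mathbb R^d\},\qquad P=\max_\theta|\Pi(\theta)|.$$

On any actual input, the $n$ probe patterns form an element of $\Pi(\theta)^n$ for some $\theta$. The number of distinct sets $\Pi(\theta)$ is bounded independently of $n$. The rest of the global pattern consists of boundedly many ReLU signs at the hubs and at most $cST$ choices of a winning probe. Hence
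$$\mathcal N(\chi)\le C_{\chi,S}\,n^{cST}P^n.$$
It remains to show that $P=O(B^d)$.

Fix $\theta$, and let $I\subseteq\mathbb R^d$ be the set of inputs $x$ with a given pattern through round $t-1$. This set is convex, and the probe's embedding is affine on it. We bound the number of parts into which round $t$ divides $I$.

**A sum round, for any $d$.** We use the standard bound that $k$ ReLUs of affine functions on $\mathbb R^d$ have at most $(k+1)^d$ patterns. Any $d$ of the $2S$ messages together form a network with $L_2$ hidden layers of width $dw$. They therefore have at most $(dw+1)^{dL_2}$ joint patterns on $I$.

By Lemma 4, all $2S$ messages have at most $(2S)^d(dw+1)^{dL_2}$ joint patterns. The network $\phi_1^{(t)}$ multiplies this by at most $(w+1)^{dL_1}$. The round thus costs a factor $O((Sw^L)^d)$.

**A max round, for $d=1$.** Now $I$ is an interval, and each message divides it into at most $(w+1)^{L_2}$ intervals of constant pattern. In one channel, the incoming messages give at most $S(w+1)^{L_2}$ segments. These form $S$ families with disjoint domains.

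The input $(h_v,h_u)$ of the message network has the same derivative in $x$ for every hub $u$, since $\theta$ is fixed. The slope of a segment is therefore determined by the pattern of $\phi_2^{(t)}$, so there are at most $2^{wL_2}$ slopes. By (1), $\alpha(2^{wL_2})\le\alpha(w)+L_2+1$.

Taking the better of the two bounds in Lemma 3, the channel has
$$O\big(Sw^{L_2}\alpha(\min\{S,w\})\big)$$
runs. A common refinement of partitions into intervals has at most the sum of their sizes. We apply this to the $c$ channels and the $2S$ message patterns, and then multiply by $(w+1)^{L_1}$ for $\phi_1^{(t)}$. The round costs a factor $O(Sw^Lc\,\alpha(\min\{S,w\}))$.

Multiplying over the $T$ rounds gives $P=O(B^d)$ whenever $d=1$ or $t_0=0$, with a constant depending only on $T$, $L$ and $d$. ∎
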